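# The Interaction Order of the Locally Farthest Points from a Hierarchical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F^{(n)}$ be the exponential family of random fields on $N$ finite units with interactions of order at most $n$. We ask how far one has to climb in this hierarchy to reach the local maximizers of the Kullback–Leibler divergence from $\mathcal F^{(n)}$. The answer is $2n+1$. For every system, all local maximizers lie in the closure of $\mathcal F^{(2n+1)}$, while large binary systems have stable maximizers arbitrarily far from $\mathcal F^{(2n)}$. In particular, all local maximizers of the multi-information of $N$ binary units are captured by an explicit family of order three and dimension at most $N^2$. Families of linear dimension are known to capture them as well. We prove that such families cannot have bounded order.

*AMS 2020 subject classifications.* 62B11, 62H20, 94A17, 92B20, 52A23.

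*Key words and phrases.* Exponential family, multi-information, interaction order, structuring process, covering code, marginal polytope.

## 1. Introduction

**1.1. The motivation of the question.** Ay [2] showed that the distributions with locally maximal divergence from a $d$-dimensional exponential family are simple in two respects. They have at most $d+1$ atoms, and they all lie in the closure of one exponential family of dimension $O(d^2)$. Matúš and Ay [13] lowered this dimension to $3d+2$. These results are meant to provide parameter sets for learning systems, and [2, Section 3.4] asks for more explicit constructions.

For a network of units, it also matters how many units have to interact at a time. Ay and Knauf [3] proved that pair interactions suffice for the *global* maximizers of the multi-information, under an arithmetic condition on the sizes of the state sets (see also [14]). Gradient learning, however, can end in any of many *local* maximizers. For these, the best bound known to us comes from Kahle's theorem [10] (see also [9]) that every distribution with fewer than $2^k$ atoms lies in the closure of $\mathcal F^{(k)}$. It gives the order $\lceil\log_2(d+2)\rceil$, which grows with the number of units and with their state sets. Since Kahle's theorem is sharp, counting atoms cannot give more.

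This leads to the following question. Is there a level of the hierarchy, depending on $n$ alone, that captures all locally farthest points from level $n$? If so, which is the lowest one?

**1.2. An illustration with six units.** Let $a,b$ be independent fair signs, and let $p$ be the law of
$$(x_1,\dots,x_6)=(a,a,b,b,ab,ab).$$
Its multi-information is $4\ln2$, whereas the global maximum is $5\ln 2$. Nevertheless, $p$ is a strict local maximizer (Lemma 4.2). Replacing $ab$ by a third independent sign preserves all pair marginals and raises the entropy, so pair interactions cannot approximate $p$. One triple interaction is enough, because $p$ is the zero-temperature limit for the energy
$$-x_1x_2-x_3x_4-x_5x_6-x_1x_3x_5 .$$
One might expect larger systems to need ever higher orders. They do not.

**1.3. The results.** We prove three statements.

(i) Order $2n+1$ captures all local maximizers of the divergence from $\mathcal F^{(n)}$, for any number of units and any state sets (Theorem 3.2).

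(ii) Order $2n$ does not suffice for any $n$. It fails already for binary units and for attractors of the gradient flow, and the approximation error is unbounded (Theorem 3.4).

(iii) Every family of a fixed order $k$ that captures the local maximizers of the multi-information of $N$ binary units has dimension at least $N^{1+1/(3k)-o(1)}$ (Theorem 3.6).

## 2. Notation and preliminaries

Let $\Omega$ be a finite set. We write $\bar{\mathcal P}(\Omega)$ for the simplex of distributions on $\Omega$ and $\mathcal P(\Omega)$ for its strictly positive part. The Shannon entropy is $H$, and the Kullback–Leibler divergence is $D$.

A point $p_0\in\mathcal P(\Omega)$ and a linear space $V\subset\mathbb R^\Omega$ containing the constants define the exponential family
$$\mathcal E=\mathcal E(p_0,V):=\{p_0e^f/\mathbb E_{p_0}e^f: f\in V\}$$
of dimension $\dim V-1$. The divergence from it is
$$D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\|q)=D(p\|p_0)-\sup_{f\in V}\big(\mathbb E_pf-\ln\mathbb E_{p_0}e^f\big).\tag{2.1}$$
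We say that $\mathcal E$ *captures* $p$ if $p$ lies in the closure of $\mathcal E$, that is, if $D_{\mathcal E}(p)=0$.

The infimum in (2.1) is attained exactly when some $q\in\mathcal E$ has the same expectations on $V$ as $p$. Then $p$ is called *projectable*, and we put $\pi_{\mathcal E}(p):=q$. The projectable points form an open subset of $\bar{\mathcal P}(\Omega)$ on which $\pi_{\mathcal E}$ is continuous [2, Lemma 4.1].

The *structuring process* of [2] is the Fisher gradient flow of $D_{\mathcal E}$ on $\mathcal P(\Omega)$:
$$\dot\gamma(\omega)=\gamma(\omega)\Big(\ln\frac{\gamma(\omega)}{\pi_{\mathcal E}(\gamma)(\omega)}-D_{\mathcal E}(\gamma)\Big).\tag{2.2}$$
Local maximizers of $D_{\mathcal E}$ are always taken in the closed simplex. A *stable maximizer* is a projectable strict local maximizer $p$ such that every solution of (2.2) starting close enough to $p$ converges to $p$. Our upper bounds cover all local maximizers, and our lower bounds use only stable ones.

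A set $\Sigma\subset\Omega$ is *$V$-independent* if every function on $\Sigma$ is the restriction of an element of $V$. The span of all products of two elements of $V$ is denoted by $V^2$.

**Main example, Part 1.** Let $\Omega=\Omega_1\times\dots\times\Omega_N$. Let $V_k$ be spanned by the functions that depend on at most $k$ units, and put $\mathcal F^{(k)}:=\mathcal E(p_0,V_k)$ with $p_0$ uniform. A subfamily of $\mathcal F^{(k)}$ is said to have *order $k$*. The family $\mathcal F:=\mathcal F^{(1)}$ consists of the positive product measures, and $D_{\mathcal F}(p)=\sum_iH(p_i)-H(p)$ is the *multi-information*.

If $p$ and $p'$ have the same marginals on all sets of at most $k$ units, then (2.1) gives
$$D_{\mathcal F^{(k)}}(p)=D_{\mathcal F^{(k)}}(p')+H(p')-H(p)\ \ge\ H(p')-H(p).\tag{2.3}$$
For binary units we take $\Omega=\{\pm1\}^N$. The monomials $x_J:=\prod_{i\in J}x_i$ with $|J|\le k$ then form a basis of $V_k$ that is orthonormal for the uniform distribution.

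## 3. Results and applications

The proofs are collected in Section 4.

**3.1. Order $2n+1$ suffices.** We begin with an arbitrary exponential family.

**Proposition 3.1.** *Let $\mathcal E=\mathcal E(p_0,V)$, let $\phi_1,\dots,\phi_r$ span $V$, and let $t\colon\Omega\to\mathbb R$ be injective. Put*
$$V^*:=V^2+tV^2+\mathbb R\,t^2(\phi_1^2+\dots+\phi_r^2).$$
*Every distribution with $V$-independent support is captured by $\mathcal E(p_0,V^*)$, and no other distribution has the same expectations on $V^*$. Every local maximizer of $D_{\mathcal E}$ has $V$-independent support.*

In the main example, the $\phi_j$ can be chosen so that their squares sum to a constant. The term of highest order in $V^*$ then disappears.

**Theorem 3.2.** *Let the state sets $\Omega_1,\dots,\Omega_N$ be arbitrary and let $n\ge1$. There is an injective $t\in V_1$, and for every such $t$ the family*
$$\mathcal E(p_0,\,V_{2n}+tV_{2n})\ \subset\ \mathcal F^{(2n+1)}$$
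*contains $\mathcal F^{(n)}$ and captures all local maximizers of $D_{\mathcal F^{(n)}}$. Its dimension is at most $2\dim\mathcal F^{(2n)}+1$. Each local maximizer is determined, among all distributions, by its marginals on at most $2n+1$ units.*

**Main example, Part 2.** For $N$ binary units, all local maximizers of the multi-information are limits of the distributions
$$q(x)\propto\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\big(w_{ij}+w'_{ij}\,t(x)\big)x_ix_j\Big),\qquad t(x)=\sum_i2^ix_i.\tag{3.1}$$
This is a Boltzmann machine whose weights are modulated by one fixed linear signal. It has $N+2\binom N2=N^2$ parameters. Thus the dimension $N^2$ obtained in [2] for $N\ge8$ can be achieved explicitly, for every $N$, and with order three.

**Remarks 3.3.** (i) The multi-information is the sum of the nonnegative contributions $D_{\mathcal F^{(k-1)}}-D_{\mathcal F^{(k)}}$ of the orders $k=2,\dots,N$ (see [1]). At every local maximizer, all contributions with $k\ge4$ vanish. This includes the global maximizers for the state sets not covered by [3].

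(ii) The vertices of a polytope of distributions with prescribed $n$-marginals have $V_n$-independent supports. The proof of Theorem 3.2 therefore applies to them too. For instance, every extreme coupling of finitely many finite distributions is determined by its three-dimensional marginals.

**3.2. Order $2n$ does not suffice.**

**Theorem 3.4.** *Let $n,\ell\ge1$ be integers. For all sufficiently large $N$, the function $D_{\mathcal F^{(n)}}$ on $N$ binary units has a stable maximizer $p$ with*
$$D_{\mathcal F^{(2n)}}(p)\ge\ell\ln2 .$$

Hence, for every $n$ and every sufficiently large binary system, the lowest level that captures the local maximizers of $D_{\mathcal F^{(n)}}$ is exactly $2n+1$.

For $n=1$, the failure is almost as large as possible, since $D_{\mathcal F^{(2)}}\le N\ln2$ everywhere.

**Proposition 3.5.** *For $N=2^r-1\ge3$ binary units, the multi-information has a stable maximizer $p$ with*
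$$D_{\mathcal F^{(2)}}(p)\ge N\ln2-\tfrac32\ln N-O(1)\qquad\text{and}\qquad D_{\mathcal F^{(3)}}(p)=0 .$$

**3.3. Order versus dimension.** By [13], the local maximizers of the multi-information of $N$ binary units can be captured in dimension $3N+2$. By (3.1), they can be captured with order three. Linear dimension and bounded order cannot be had together.

**Theorem 3.6.** *Let $k\ge1$ and $0<\delta<1/(3k)$. For all sufficiently large $N$, every exponential family $\mathcal G\subset\mathcal F^{(k)}$ on $N$ binary units that captures all stable maximizers of the multi-information satisfies*
$$\dim\mathcal G>N^{1+\delta}.$$

Here $\mathcal G$ need not contain $\mathcal F$. The theorem rests on the following property of polynomials of bounded degree. Note that the number of sample points may be much smaller than the dimension.

**Proposition 3.7.** *Let $k\ge1$ and $0<\delta<1/(3k)$. Let $U\subset V_k$ be a linear space of functions on $\{\pm1\}^N$ that contains the constants and satisfies $\dim U-1\le m^{1+\delta}$. Draw $m$ independent uniform points of $\{\pm1\}^N$. The probability that some nonzero nonnegative $F\in U$ vanishes at all of them tends to $0$ as $m\to\infty$, uniformly in $N$ and $U$.*

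**3.4. Some problems and comments.**

(i) We have not determined the least dimension of a family of order three that captures the local maximizers of the binary multi-information. It lies between $N^{10/9-o(1)}$ and $N^2$.

(ii) Several ingredients have precedents. Recovering points as eigenvalues of a multiplication operator is the eigenvalue method for polynomial systems [6, Chapter 2], and it also underlies the flat extension theory of Curto and Fialkow [7]. Optimality conditions for $D_{\mathcal E}$ were developed in [2], [12] and [17]. Lengthening a short covering code by attaching labels to its parity-check columns is a known device (see [5] and [8]). Lemma 4.3 is a random version of it that also controls the minimum distance. Proposition 3.7 uses the $MM^*$ estimate for nonsymmetric convex bodies of Bizeul and Klartag [4], whose $M^*$ part is due to E. Milman [15].

## 4. Proofs

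**Proof of Proposition 3.1.** The last assertion is the convexity argument of [2] and [13]. If $\Sigma:=\operatorname{supp}p$ is not $V$-independent, some nonzero $u\in\mathbb R^\Omega$ is supported in $\Sigma$ and orthogonal to $V$. Along $p+\varepsilon u$, the supremum in (2.1) is constant and $D(\cdot\|p_0)$ is strictly convex. So $p$ is not a local maximizer.

Now let $\Sigma$ be $V$-independent. For $\sigma\in\Sigma$, choose $\lambda_\sigma\in V$ equal to $1$ at $\sigma$ and to $0$ on the rest of $\Sigma$. After adding $1-\sum_\sigma\lambda_\sigma$ to one of these functions, we have $\sum_\sigma\lambda_\sigma=1$ on all of $\Omega$. Define a linear map $T\colon V\to V$ and a function $F\ge0$ by
$$Tf:=\sum_{\sigma\in\Sigma}t(\sigma)f(\sigma)\lambda_\sigma,\qquad F:=\sum_{j=1}^r(t\phi_j-T\phi_j)^2 .$$
Expanding the squares shows that $F\in V^*$. Clearly $F$ vanishes on $\Sigma$.

Conversely, let $F(\omega)=0$. By linearity, $t(\omega)f(\omega)=Tf(\omega)$ for all $f\in V$. Taking $f=\lambda_\sigma$ gives
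$$\big(t(\omega)-t(\sigma)\big)\lambda_\sigma(\omega)=0\qquad\text{for all }\sigma\in\Sigma.$$
Some $\lambda_\sigma(\omega)$ is nonzero and $t$ is injective, so $\omega\in\Sigma$. Thus $\Sigma$ is exactly the zero set of $F$.

Choose $f\in V$ equal to $\ln(p/p_0)$ on $\Sigma$. The normalizations of $p_0e^{f-\beta F}$ belong to $\mathcal E(p_0,V^*)$ and converge to $p$ as $\beta\to\infty$.

If $p'$ has the same expectations on $V^*$ as $p$, then $\mathbb E_{p'}F=0$. So $p'$ is supported in $\Sigma$, and $p'(\sigma)=\mathbb E_{p'}\lambda_\sigma=\mathbb E_p\lambda_\sigma=p(\sigma)$. □

**Proof of Theorem 3.2.** Identify each $\Omega_i$ with a subset of $\{0,\dots,b-1\}$ for some $b\ge2$. Then $\sum_ib^i\omega_i$ is an injective element of $V_1$.

Let $t\in V_1$ be injective. The space $V_n$ is spanned by $1$ and the functions $2\mathbb I_A-1$, where $A$ runs through the cylinder sets on at most $n$ units. All of these functions have square $1$. Since $V_n^2\subset V_{2n}$ and $t^2\in V_2\subset V_{2n}$, Proposition 3.1 applies with
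$$V^*\subset V_{2n}+tV_{2n}\subset V_{2n+1}.$$
The middle space contains $V_n$ and has dimension at most $2\dim V_{2n}$. □

All our stable maximizers come from the following criterion.

**Lemma 4.1.** *Let $\mathcal E=\mathcal E(q,V)$, and let $1,\chi_1,\dots,\chi_d$ be a basis of $V$ that is orthonormal in $L^2(q)$. Suppose that $p=q(\cdot\,|\,\Sigma)$ satisfies $\mathbb E_p\chi_a=0$ for all $a$, and that*
$$\sum_{a=1}^d\big(\mathbb E_p(f\chi_a)\big)^2>\mathbb E_pf^2\quad\text{for all nonzero }f\in\mathbb R^\Sigma\text{ with }\mathbb E_pf=0.\tag{4.1}$$
*Then $p$ is a stable maximizer of $D_{\mathcal E}$.*

**Proof.** The point $p$ is projectable, with projection $q$. By (2.1),
$$D_{\mathcal E}(p')=D(p'\|q)-G(\mathbb E_{p'}\chi),$$
where $G$ is the Legendre transform of $\theta\mapsto\ln\mathbb E_qe^{\theta\cdot\chi}$. The function $G$ is smooth near $0$, and $G(\eta)=|\eta|^2/2+O(|\eta|^3)$. For small $f\in\mathbb R^\Sigma$ with $\mathbb E_pf=0$, we obtain
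$$D_{\mathcal E}\big((1+f)p\big)=-\ln q(\Sigma)+\tfrac12\mathbb E_pf^2-\tfrac12\sum_a\big(\mathbb E_p(f\chi_a)\big)^2+O(\|f\|^3).$$
By (4.1), $p$ is a nondegenerate local maximum of $D_{\mathcal E}$ on the face of distributions with support $\Sigma$.

Write a nearby point outside this face as $p'=(1-\varepsilon)p_1+\varepsilon p_2$, where $p_1$ is supported on $\Sigma$ and $p_2$ on its complement. Then
$$D(p'\|q)=(1-\varepsilon)D(p_1\|q)+\varepsilon D(p_2\|q)+\varepsilon\ln\varepsilon+(1-\varepsilon)\ln(1-\varepsilon).$$
Since $D(\cdot\|q)$ is bounded and $G$ is Lipschitz near $0$,
$$D_{\mathcal E}(p')\le D_{\mathcal E}(p_1)+C\varepsilon+\varepsilon\ln\varepsilon<D_{\mathcal E}(p)$$
for $p'$ close to $p$. So $p$ is a strict local maximizer.

Along (2.2), the derivative of $D_{\mathcal E}$ is
$$W(\gamma):=\sum_\omega\gamma(\omega)\Big(\ln\frac{\gamma(\omega)}{\pi_{\mathcal E}(\gamma)(\omega)}-D_{\mathcal E}(\gamma)\Big)^2.$$
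This function extends continuously to a small closed ball $B$ about $p$ in $\bar{\mathcal P}(\Omega)$. A zero $p'\in B$ of $W$ satisfies $p'\ge\pi_{\mathcal E}(p')$ on its support. If $B$ is small, this forces $\operatorname{supp}p'=\Sigma$. Then $p'$ is a critical point on the face [2, Proposition 3.1], and nondegeneracy gives $p'=p$. We may also assume that $p$ is the only maximizer of $D_{\mathcal E}$ on $B$.

Consider a solution starting at a point of $B$ where $D_{\mathcal E}$ exceeds its maximum on the bounding sphere. It stays in $B$. It exists for all positive times $\tau$, because $|\frac{d}{d\tau}\ln\gamma(\omega)|\le|\ln\gamma(\omega)|+C$ there. Since $\int_0^\infty W(\gamma)\,d\tau<\infty$, the solution accumulates at $p$. Hence $D_{\mathcal E}(\gamma)$ increases to $D_{\mathcal E}(p)$, and $\gamma\to p$. □

Let $g_1,\dots,g_N$ span a vector space $\Gamma$ over $\mathbb F_2$, and write $g_J:=\sum_{i\in J}g_i$. Let $p_g$ be the law of $\big((-1)^{\varphi(g_i)}\big)_{i\le N}$, where $\varphi$ is a uniformly chosen linear form on $\Gamma$. This is the uniform distribution on a set of $|\Gamma|$ points, and
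$$H(p_g)=\ln|\Gamma|,\qquad \mathbb E_{p_g}x_J=\begin{cases}1,&g_J=0,\\0,&g_J\ne0.\end{cases}\tag{4.2}$$

**Lemma 4.2.** *Suppose that $g_J\ne0$ whenever $1\le|J|\le n$, and that every nonzero element of $\Gamma$ equals $g_J$ for at least two such sets $J$. Then $p_g$ is a stable maximizer of $D_{\mathcal F^{(n)}}$.*

**Proof.** Apply Lemma 4.1 with $q$ uniform and with the monomials $x_J$, $1\le|J|\le n$. They are centered by (4.2). A centered function on the support has the form $f=\sum_{z\in\Gamma\setminus\{0\}}a_z(-1)^{\varphi(z)}$, and
$$\sum_{1\le|J|\le n}\big(\mathbb E_{p_g}(fx_J)\big)^2=\sum_{1\le|J|\le n}a_{g_J}^2\ge2\sum_{z\ne0}a_z^2=2\,\mathbb E_{p_g}f^2.\qquad\square$$

Fix $n$ and $\ell$, and put $X:=(\mathbb F_2^{2n+1})^\ell$. For $u\in X$, let $\|u\|$ be the largest Hamming weight among the $\ell$ blocks of $u$. This function is subadditive. Put $X_j:=\{u:\|u\|\le j\}$. Every element of $X_n$ is a sum of exactly $n$ elements of $X_1$, with repetitions and zeros allowed.

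**Lemma 4.3.** *For all large $N$, there are a finite $\mathbb F_2$-space $\Lambda$ and vectors $h_1,\dots,h_N\in X_1\times\Lambda$ with the following properties.*

(a) *$h_J\neq0$ whenever $1\le|J|\le n$.*

(b) *Every nonzero $z\in X_n\times\Lambda$ equals $h_J$ for at least two sets $J$ of size $n$.*

**Proof.** Constants may depend on $n$ and $\ell$. Choose $\Lambda$ so that $L:=|\Lambda|$ satisfies $L\le N^n/\ln^2N<2L$. Put $b:=2n^3+2$ and $M:=\lfloor N/(bn|X_1|)\rfloor$.

Choose disjoint index sets $A(\beta,j,u)$ of size $M$, for $1\le\beta\le b$, $1\le j\le n$ and $u\in X_1$. Put $h_i:=(u,y_i)$ for $i\in A(\beta,j,u)$, and $h_i:=(0,y_i)$ for the remaining indices. The $y_i$ are independent and uniform in $\Lambda$. Sums $y_J$ over sets with linearly independent indicator vectors are then independent and uniform. An $n$-set $J$ with $h_J=z$ will be called a *representation* of $z$.

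*Step 1: many representations.* Fix $\beta$ and $u_1,\dots,u_n\in X_1$. Consider the $M^{n-1}$ sums $y_{i_1}+\dots+y_{i_{n-1}}$ with $i_j\in A(\beta,j,u_j)$. The expected number of coinciding pairs is at most $M^{2n-2}/L=o(M^{n-1})$. So, with probability tending to one, these sums take at least $M^{n-1}/2$ values.

Condition on such an outcome and add a last summand indexed by $A(\beta,n,u_n)$. The probability that some element of $\Lambda$ is missed by all the resulting sums is at most
$$L\Big(1-\frac{M^{n-1}}{2L}\Big)^M\le N^ne^{-c\ln^2N}\to0 .$$
There are boundedly many choices of $\beta,u_1,\dots,u_n$. Thus, with probability tending to one, every $z\in X_n\times\Lambda$ has $b$ pairwise disjoint representations.

*Step 2: few of them are spoiled.* Call a set $B$ *null* if $1\le|B|\le n$ and $h_B=0$. Put
$$\varepsilon:=N^{2n-1}/L^2=O(N^{-1}\ln^4N).$$
The expected number of pairs of distinct intersecting null sets is $O(\varepsilon)$. With probability tending to one, the null sets are therefore pairwise disjoint.

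For $z\ne0$, a *$z$-defect* is a pair $(J,B)$ consisting of a representation $J$ of $z$ and a null set $B$ that meets it. Note that $J\neq B$. Call defects disjoint if their unions $J\cup B$ are disjoint. The expected number of $(n+1)$-tuples of disjoint $z$-defects is $O(\varepsilon^{n+1})$. There are $O(N^n)$ values of $z$, and $N^n\varepsilon^{n+1}\to0$. So, with probability tending to one, no nonzero $z$ has such a tuple.

Fix an outcome with all the above properties, and fix a nonzero $z\in X_n\times\Lambda$. A maximal disjoint family of $z$-defects covers a set $Y$ of at most $2n^2$ indices. Let $Y'$ be the union of $Y$ and all null sets meeting $Y$. Since the null sets are disjoint, $|Y'|\le2n^3$. By maximality, every representation of $z$ that meets a null set also meets $Y'$. Hence at least two of the $b$ disjoint representations of $z$ avoid all null sets.

*Step 3: repair.* Delete all vectors whose indices lie in null sets. The remaining vectors satisfy (a) and (b). Refill the deleted places one at a time. Each time, choose an element of $\{0\}\times\Lambda$ that is not a sum of at most $n-1$ of the vectors present, the empty sum included. This is possible because there are only $O(N^{n-1})=o(L)$ such sums. Properties (a) and (b) are preserved. □

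**Proof of Theorem 3.4.** Let $Z\subset X$ be the subspace of vectors that are constant on each block, so that $|Z|=2^\ell$. The set $X_n$ meets every coset of $Z$, while $X_{2n}\cap Z=\{0\}$.

Take $h_1,\dots,h_N$ from Lemma 4.3. By (b), they span $X\times\Lambda$. Let $g_i$ be the image of $h_i$ in $\Gamma:=(X/Z)\times\Lambda$. If $|J|\le2n$, then $h_J\in X_{2n}\times\Lambda$, and so
$$g_J=0\iff h_J=0.\tag{4.3}$$
By (a) and (4.3), the first hypothesis of Lemma 4.2 holds. The second follows from (b), because $X_n$ meets every coset of $Z$. So $p_g$ is a stable maximizer of $D_{\mathcal F^{(n)}}$.

By (4.2) and (4.3), the distributions $p_g$ and $p_h$ have the same marginals on at most $2n$ units. Now (2.3) yields
$$D_{\mathcal F^{(2n)}}(p_g)\ge H(p_h)-H(p_g)=\ln|Z|=\ell\ln2.\qquad\square$$

**Proof of Proposition 3.5.** Index the units by the nonzero elements $i\in\mathbb F_2^r$. Let $p$ be uniform on the set $\Sigma$ of the $N$ points $\big((-1)^{\varphi(i)}\big)_i$, where $\varphi$ runs through the nonzero linear forms. Each point has $w:=(N+1)/2$ negative entries. Each unit is negative at $w$ of the points, and any two units are both negative at $w/2$ of them.

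Let $q$ be the product of the marginals of $p$. It is constant on $\Sigma$, so $p=q(\cdot\,|\,\Sigma)$. Let $\chi_i$ be the standardized variable $x_i$. The sum $\sum_i\chi_i$ vanishes on $\Sigma$, and all correlations under $p$ are equal. So $\mathbb E_p\chi_i\chi_j=-1/(N-1)$ for $i\ne j$.

The Gram matrix of the $\chi_i$ in $L^2(p)$ thus has the eigenvalue $N/(N-1)$ with multiplicity $N-1$. This multiplicity is the dimension of the space of centered functions on $\Sigma$. Hence the left side of (4.1) equals $\frac N{N-1}\mathbb E_pf^2$, and $p$ is a stable maximizer.

The uniform distribution on all points with $w$ negative entries has the same pair marginals as $p$. By (2.3),
$$D_{\mathcal F^{(2)}}(p)\ge\ln\binom Nw-\ln N=N\ln2-\tfrac32\ln N+O(1).$$
The second assertion follows from Theorem 3.2. □

The next proof uses three known results. In it, $\mathbb E$, $\mathbb P$ and $\|\cdot\|_s$ refer to the uniform distribution when applied to functions on the cube. The constants $c,C>0$ depend only on $k$.

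(H) *Hypercontractivity* [16, Section 9.5]. Every $f\in V_k$ satisfies $\|f\|_4\le3^{k/2}\|f\|_2$ and $\|f\|_2\le3^k\|f\|_1$. If $\|f\|_2=1$, then $\mathbb P(|f|\ge u)\le C\exp(-cu^{2/k})$ for all $u>0$.

(S) *Sudakov's inequality* [11, Section 3.3]. If $R$ centered jointly Gaussian variables have mutual $L^2$ distances at least $\varepsilon$, then their expected maximum is at least $c\,\varepsilon\sqrt{\ln R}$.

(M) *The $MM^*$ estimate* [4, Corollary 1.7 and (15)], in Gaussian form and after rescaling. Every convex body in $\mathbb R^d$, $d\ge2$, has an invertible affine image $K'$, with $0$ in its interior, such that
$$\mathbb E\|\xi\|_{K'}=1,\qquad\mathbb E\max_{z\in K'}\langle\xi,z\rangle\le Cd\ln^3d.$$
Here $\xi$ is a standard Gaussian vector and $\|\xi\|_{K'}:=\inf\{\lambda>0:\xi\in\lambda K'\}$.

**Proof of Proposition 3.7.** Let $U_0$ be the space of centered elements of $U$, and put $d:=\dim U_0\le m^{1+\delta}$. The set
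$$K:=\{F\in U:F\ge0,\ \mathbb EF=1\}$$
is a convex body in $1+U_0$. We show that, with probability tending to one, every $F\in K$ has a positive sample mean. By (H) and the Paley–Zygmund inequality,
$$\|F\|_2\le3^k\quad\text{and}\quad\mathbb P(F\ge\tfrac12)\ge\kappa:=\tfrac14\,9^{-k}\qquad(F\in K).\tag{4.4}$$

Put $s:=\lfloor m/\ln^2m\rfloor$ and $\eta:=m^{-\delta/2}/\ln m$. The main point is the following claim:
$$K\text{ contains a }4\eta\text{-net }K_0\text{ for }\|\cdot\|_2\text{ with }|K_0|=e^{o(m)}.\tag{4.5}$$
If $d\le s$, the volume bound $(C/\eta)^s=e^{o(m)}$ proves it. So let $d>s$.

Use (M) to write $K=F_0+AK'$, where $F_0\in K$ and $A\colon\mathbb R^d\to U_0$ is a linear isomorphism. By the singular value decomposition, we may rotate $K'$ so that
$$Az=\sum_{a=1}^d\sigma_az_a\psi_a,$$
with orthonormal $\psi_a\in U_0$ and $\sigma_1\ge\dots\ge\sigma_d>0$.

*Step 1: the singular values decay.* Put $\psi:=(\psi_1,\dots,\psi_s)$. The function $|\psi|^2$ has mean $s$, and by (H) its $L^2$ norm is at most $3^ks$. The Paley–Zygmund and Markov inequalities show that the set
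$$Y:=\{x:|\psi(x)|^2\ge s/2,\ F_0(x)\le2/\kappa\}$$
has probability at least $\kappa/2$.

Fix $x\in Y$. If $|\psi(y)-\psi(x)|\le\sqrt{s/8}$, then
$$\big\langle\psi(y),\psi(x)/|\psi(x)|\big\rangle\ge\sqrt{s/8}.$$
As a function of $y$, the left side is an element of $V_k$ of norm one. By (H), such points $y$ have total probability at most $C\exp(-cs^{1/k})$. For large $m$, a maximal $\sqrt{s/8}$-separated subset of $\psi(Y)$ therefore has at least $\exp(cs^{1/k})$ elements.

The Gaussian variables $(A\xi)(x)$ and $(A\xi)(y)$ have $L^2$ distance at least $\sigma_s|\psi(x)-\psi(y)|$. So (S) gives
$$\mathbb E\max_{x\in Y}\big(-(A\xi)(x)\big)\ge c\,\sigma_s\,s^{1/2+1/(2k)}.$$
On the other hand, $F_0+A\xi/\|\xi\|_{K'}$ lies in $K$ and is nonnegative. Hence $-A\xi\le(2/\kappa)\|\xi\|_{K'}$ on $Y$. Taking expectations, we find
$$\sigma_s\le Cs^{-1/2-1/(2k)}.\tag{4.6}$$

*Step 2: proof of (4.5).* By (S), (M) and (4.6), the body $K'$ can be covered by $R$ Euclidean balls of radius $\eta/\sigma_s$, where
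$$\ln R\le C\,\frac{\sigma_s^2\,d^2\ln^6d}{\eta^2}\le m^{1+3\delta-1/k}(\ln m)^{C}=o(m).$$
So the orthogonal projection of $K-F_0$ onto the span of $\psi_{s+1},\dots,\psi_d$ is covered by $e^{o(m)}$ balls of radius $\eta$. By (4.4), its projection onto the span of $\psi_1,\dots,\psi_s$ is covered by $(C/\eta)^s=e^{o(m)}$ such balls. For each pair of balls, choose one $F\in K$ such that the two projections of $F-F_0$ lie in them, if there is one. This proves (4.5).

*Step 3: sampling.* Write $\bar f$ for the mean of $f$ over the $m$ sample points. By (4.4) and Chernoff's bound, a fixed $F'\in K$ satisfies $\bar F'\ge\kappa/4$ except with probability $e^{-\kappa m/8}$. With probability tending to one, this holds for all $F'\in K_0$ at once.

Let $\Psi$ be the vector formed by an orthonormal basis of $U_0$. Then $\mathbb E|\bar\Psi|^2=d/m\le m^\delta$. So $|\bar\Psi|^2\le m^\delta\ln m$ with probability tending to one.

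Given $F\in K$, choose $F'\in K_0$ within distance $4\eta$. Since $F-F'\in U_0$, on these two events
$$\bar F\ge\bar F'-4\eta|\bar\Psi|\ge\frac\kappa4-\frac4{\sqrt{\ln m}},$$
which is positive for large $m$. □

It remains to place a random sample inside the support of a stable maximizer.

**Lemma 4.4.** *Let $m:=\lfloor N/\ln^2N\rfloor$. With probability tending to one as $N\to\infty$, $m$ independent uniform points of $\{\pm1\}^N$ lie in the support of a stable maximizer of $D_{\mathcal F}$ that has $2m$ atoms.*

**Proof.** Write the points as the rows of a matrix with columns $c_1,\dots,c_N\in\{\pm1\}^m$. Extend each column to
$$\tilde c_i:=(c_i,-\Pi_ic_i)\in\{\pm1\}^{2m},$$
where the $\Pi_i$ are uniform permutation matrices, independent of each other and of the points. The $\tilde c_i$ are independent and lie in the hyperplane $\mathbf 1^\perp$. Moreover,
$$\mathbb E\,\tilde c_i\tilde c_i^{\mathsf T}=\begin{pmatrix}I&-\frac1m\mathbf 1\mathbf 1^{\mathsf T}\\-\frac1m\mathbf 1\mathbf 1^{\mathsf T}&I\end{pmatrix},$$
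and the eigenvalues of this matrix on $\mathbf 1^\perp$ are $1$ and $2$.

The matrix Chernoff inequality [18] concerns a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$. If the expected sum has least eigenvalue $\mu$, then the sum has least eigenvalue greater than $\mu/2$, except with probability $re^{-\mu/(8R)}$. We apply it on $\mathbf 1^\perp$ with $R=2m$ and $\mu=N$. Except with probability $2m\,e^{-N/(16m)}\to0$,
$$\sum_{i=1}^N\langle f,\tilde c_i\rangle^2>\frac N2|f|^2\qquad\text{for all nonzero }f\in\mathbf 1^\perp.\tag{4.7}$$

Assume (4.7). Taking for $f$ a difference of two coordinate vectors shows that the $2m$ rows of the extended matrix are distinct. Let $p$ be the uniform distribution on them. Then $\mathbb E_px_i=0$ for all $i$, and (4.7) reads
$$\sum_i\big(\mathbb E_p(fx_i)\big)^2>\frac N{4m}\,\mathbb E_pf^2 .$$
For large $N$ we have $N\ge4m$, so Lemma 4.1 applies with $q$ uniform. □

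**Proof of Theorem 3.6.** Write $\mathcal G=\mathcal E(q_0,U)$, so that $U\subset V_k$, and suppose that $\dim\mathcal G\le N^{1+\delta}$. Choose $\delta'$ with $\delta<\delta'<1/(3k)$, and take $m$ as in Lemma 4.4. For large $N$, we have $\dim U-1\le m^{1+\delta'}$.

By Proposition 3.7 and Lemma 4.4, there is a stable maximizer $p$ with support $\Sigma\ne\Omega$ such that no nonzero nonnegative element of $U$ vanishes on $\Sigma$.

If $\mathcal G$ captured $p$, there would be $f_j\in U$ with $q_0e^{f_j}\to p$. These functions are uniformly bounded above on $\Omega$ and uniformly bounded on $\Sigma$, while $\|f_j\|_2\to\infty$. Any limit point of $-f_j/\|f_j\|_2$ is then a nonzero nonnegative element of $U$ that vanishes on $\Sigma$. This is a contradiction. □
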